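\documentclass[11pt,fleqn]{article}
\usepackage{palatino,geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\lo}{\underline{Q}}
\newcommand{\hi}{\overline{Q}}

\title{Smoothed Q-learning without Annealing:\\ Sharp Conditions for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed Q-learning bootstraps from an average of action values, and is known to converge when this average is annealed to the maximum. We replace annealing by a necessary and sufficient condition, and determine which kinds of smoothing can be left on permanently. For the softmax with $A$ actions, the algorithm converges on every problem at every fixed temperature if and only if the discount is at most $1/L$, where $L\tanh(L-\frac12\log(A-1))=1$. For any larger discount there is a problem on which it fails to converge with probability one. At every discount, an explicit finite inverse temperature, which depends on the action gap, restores convergence and gives an optimal policy and exponentially accurate values. This second threshold is exact for discounts near one.
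\end{abstract}

\section{Q-learning and Smoothing}

Take a Markov Decision Process (MDP) with finitely many states, at most $A\geq2$ actions in each state, mean rewards $r(s,a)$, transition probabilities $p(s'|s,a)$ and discount $\gamma\in(0,1)$. The probabilities may sum to less than one, the remainder leading to a terminal state of value zero. Q-learning \cite{watkins,tsitsiklis} finds the solution of
\begin{equation}
Q_*(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V_*(s'),\qquad V_*(s)=\max_aQ_*(s,a).
\end{equation}
A maximum of noisy estimates is biased upwards \cite{hasselt}, and Barber \cite{barber} proposed using an average under a distribution $q_t$ instead. On seeing the reward $r_t$ and successor $s'_t$ of a pair $(s_t,a_t)$, smoothed Q-learning sets
\begin{equation}\label{eq:update}
Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t(r_t+\gamma V_t),\qquad
V_t=\sum_aq_t(a|s'_t)Q_t(s'_t,a).
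\end{equation}
The main result of \cite{barber} is that, for bounded rewards, $Q_t\to Q_*$ with probability one provided the smoothing is annealed: the mass $\delta_t$ placed away from the greedy action must tend to zero. There are similar theorems for SARSA \cite{singh}, for Expected SARSA \cite{seijen}, and for a softmax whose inverse temperature tends to infinity \cite{pan}.

Much less is known when the smoothing persists. Littman and Szepesv\'ari \cite{ls} prove convergence if the averaging operation is a non-expansion. The softmax average is not one, and its Bellman equation can have several solutions \cite{littman,asadi}. At a fixed inverse temperature $\beta$, the guarantees that we know either take $\beta$ small \cite{melo} or only bound the distance to $Q_*$ \cite{song,pan,jeong}. The closest work, by Lee and Na \cite{lee}, shows that under independent sampling the iterates approach a ball around $Q_*$ with radius of order $\log A/((1-\gamma)\beta)$. This leaves open whether they converge.

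We settle this question. Theorem \ref{th:general} extends the theorem of \cite{barber} to persistent smoothing and shows that the resulting conditions are necessary. Theorem \ref{th:soft} gives two explicit conditions under which the softmax needs no annealing, and Theorem \ref{th:sharp} shows how tight they are.

\section{Smoothed Q-learning without Annealing}

Write $x=(s,a)$, let $\nm{\cdot}$ be the max norm, and let $\alpha_t(x)$ equal $\alpha_t$ if $x=(s_t,a_t)$ and zero otherwise. The pair $(s_t,a_t)$ and the learning rate $\alpha_t\in[0,1]$ may depend on the past in any way, provided that with probability one
\begin{equation}\label{eq:rm}
\sum_t\alpha_t(x)=\infty,\qquad\sum_t\alpha_t(x)^2<\infty\qquad\text{for every }x.
\end{equation}
Given the past and these choices, $s'_t$ has law $p(\cdot|s_t,a_t)$, and $r_t$ has mean $r(s_t,a_t)$ and variance bounded by a constant. The initial table $Q_0$ is arbitrary. The distribution $q_t$ may depend on the past, on the current transition and on fresh randomness.

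We describe the long-run form of the smoothing by a \emph{rule}. This is a continuous function $h$ on vectors $y$ of at most $A$ action values, such that
\[
\min_ay_a\leq h(y)\leq\max_ay_a,\qquad h(y+c\mathbf 1)=h(y)+c\quad\text{for all real }c.
\]
Its Bellman operator is
\begin{equation}
T_hQ(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,h(Q(s',\cdot)).
\end{equation}
For a sequence $z_t$, which may depend on $x$, define the running average
\begin{equation}
M_0[z](x)=0,\qquad M_{t+1}[z](x)=(1-\alpha_t(x))M_t[z](x)+\alpha_t(x)z_t.
\end{equation}
Let $\eta_t=V_t-h(Q_t(s'_t,\cdot))$, with both terms zero if $s'_t$ is terminal. We say that the smoothing \emph{tracks} $h$ if $M_t[\eta](x)\to0$ for every $x$.

For the negative results we use a \emph{uniform run} of $h$. In such a run $V_t=h(Q_t(s'_t,\cdot))$, the pairs $(s_t,a_t)$ are independent and uniform, and $\alpha_t=(t+1)^{-w}$ for some $w\in(\frac12,1]$. A uniform run satisfies \eqref{eq:rm} and tracks $h$.

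\begin{theorem}\label{th:general}
For a rule $h$, consider the condition
\begin{equation}\label{eq:C}
\gamma\,|h(y)-h(z)|<\nm{y-z}\qquad\text{for all $y\neq z$ of the same length.}
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:C} holds, then in every MDP the operator $T_h$ has a unique fixed point $Q_h$, and $Q_h\leq Q_*$. With probability one, $Q_t\to Q_h$ if and only if the smoothing tracks $h$.
\item[(b)] If \eqref{eq:C} fails, then $T_h$ has at least two fixed points in some two-state MDP.
\item[(c)] Suppose $h$ is twice continuously differentiable and its Lipschitz constant $L$ in the max norm satisfies $1/\gamma<L<\infty$. Then there is an MDP with bounded rewards in which $T_h$ has a unique fixed point, and yet every uniform run of $h$, from every $Q_0$, converges with probability zero.
\end{enumerate}
\end{theorem}

Convergence when $T_h$ is a contraction and $\eta_t=0$ is classical \cite{tsitsiklis,ls}. Part (a) adds the exact requirement on $q_t$ and the borderline case with no uniform contraction factor. Parts (b) and (c) show that the non-expansion hypothesis of \cite{ls} is necessary for a rule to be safe at every discount. All proofs are in the appendices.

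\subsection{Smoothing Choices}

Whatever $q_t$ is, the iterates are bounded with probability one (Appendix \ref{sec:boxes}). This makes tracking easy to check.

\begin{description}
\item[Annealed] The rule $h=\max$ satisfies \eqref{eq:C} and has $Q_h=Q_*$. Since $|\eta_t|\leq2\delta_t\nm{Q_t}$, we recover the theorem of \cite{barber}. It is enough that $M_t[\delta]\to0$, so $\delta_t$ may return to one infinitely often. The necessary and sufficient condition for $Q_t\to Q_*$ is that the running averages of $\max_aQ_t(s'_t,a)-V_t$ vanish.

\item[Clipped Max] Give the greedy action mass $1-\delta_t$ and share the rest equally. If $\delta_t$ has any limit, the smoothing tracks a fixed convex combination of order statistics. This is a non-expansion, so $Q_t$ converges at every discount.

\item[Softmax] Take $q_t(a|s)\propto e^{\beta_tQ_t(s,a)}$. If $\beta_t\to\beta\in(0,\infty)$, then by continuity the smoothing tracks
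\[
B_\beta(y)=\sum_ay_ae^{\beta y_a}\Big/\sum_ae^{\beta y_a}.
\]
If $\beta_t\to\infty$ it tracks the max, since $0\leq\max_ay_a-B_\beta(y)\leq(\log A)/\beta$.

\item[Sampled Softmax] Let $q_t$ be a point mass on one action drawn from the softmax, as in SARSA. This adds to $\eta_t$ a martingale difference bounded by $2\nm{Q_t}$. Its running averages vanish (Appendix \ref{sec:boxes}), so the same rule is tracked.
\end{description}

\subsection{Softmax Thresholds}

Let $\beta=1$ and let one action lead the other $A-1$ by $u$. The others then receive total mass $m(u)$, and the softmax average falls short of the leading value by $d(u)$, where
\begin{equation}
m(u)=\frac{A-1}{e^u+A-1},\qquad d(u)=u\,m(u).
\end{equation}
Put $\nu(u)=-d'(u)$ and $\kappa=\gamma/(1-\gamma)$. Let $L_A$ be the positive solution of
\begin{equation}\label{eq:L}
L_A\tanh\!\left(L_A-\tfrac12\log(A-1)\right)=1,
\end{equation}
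and let $u_\gamma$ be the least $u\geq2L_A$ with $2\kappa\nu(u)\leq1$. Finally, define
\begin{equation}
F(u)=u+\kappa\,d(u),\qquad G=\max_{0\leq u\leq u_\gamma}F(u).
\end{equation}
The number $G$ depends only on $\gamma$ and $A$. We say that an MDP \emph{has gap} $g>0$ if every action is either optimal or satisfies $Q_*(s,a)\leq V_*(s)-g$. Ties between optimal actions are allowed, so every MDP has some gap.

\begin{theorem}\label{th:soft}
Let $h=B_\beta$ with $\beta\in(0,\infty)$.
\begin{enumerate}
\item[(a)] The Lipschitz constant of $h$ is $L_A$, and \eqref{eq:C} holds if and only if $\gamma L_A\leq1$.
\item[(b)] Let $\gamma$ be arbitrary, and let the MDP have gap $g$ with $\beta g>G$. Then $T_h$ has a unique fixed point $Q_h$ and, with probability one, $Q_t\to Q_h$ if and only if the smoothing tracks $h$. Every action that is greedy for $Q_h$ is optimal, and
\begin{equation}\label{eq:error}
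0\leq Q_*-Q_h\leq\kappa(A-1)\,g\,e^{1-\beta g}.
\end{equation}
\end{enumerate}
\end{theorem}

By Theorem \ref{th:general}, part (a) identifies $1/L_A$ as the critical discount for the softmax, at every temperature. It is about $0.834$ for two actions and $0.600$ for eight, and $L_A=\frac12\log A+o(1)$ for large $A$. For two actions the constant is equivalent to the known maximal slope $(1+L_2)/2\approx1.1$ of $y/(1+e^{-y})$ \cite{elfwing}.

Part (b) relaxes the requirement $\beta_t\to\infty$ of \cite{barber,pan} to $\beta_t\to\beta>G/g$. The limit is then generally not $Q_*$, but the greedy policy of $Q_t$ is still optimal from some time on. Exponential closeness of the softmax and max operators was noted in \cite{song}. Here it holds for the limit of the stochastic algorithm, ties included.

\section{Demonstration}

Two small MDPs show what goes wrong outside the conditions of Theorem \ref{th:soft}. Each has $A$ actions per state and gap $g$.

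The \emph{ring} has as states the integers modulo $2k$. The first action moves from $s$ to $s+1$ with mean reward $g$. Each other action moves to the opposite state $s+1+k$ with mean reward $0$. An independent fair $\pm1$ is added to every reward. The mechanism is that raising the value of a poor action can lower the softmax average. A difference between opposite states is therefore amplified as it is backed up, and after $k$ backups it returns with its sign reversed. Oscillation in negative feedback loops is a classical idea \cite{hastings}.

The \emph{loop} has one non-terminal state. The first action returns to it with reward $0$, and the others terminate with reward $-g$. There is no noise, so a run with $\eta_t=0$ that starts at a fixed point stays there.

\begin{theorem}\label{th:sharp}
Let $h=B_\beta$ and $\gamma L_A>1$, in which case $u_\gamma>2L_A$.
\begin{enumerate}
\item[(a)] Let $2L_A\leq\beta g<u_\gamma$. For all large $k$, every uniform run on the ring, from every $Q_0$, converges with probability zero.
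\item[(b)] If $G>F(u_\gamma)$, then the loop with $\beta g=G$ has at least two fixed points. Otherwise $G\leq u_\gamma+1$.
\item[(c)] For fixed $A$ and all $\gamma$ close enough to one, $G>F(u_\gamma)$. Moreover $(1-\gamma)G\to\max_ud(u)$ as $\gamma\to1$.
\end{enumerate}
\end{theorem}

Thus, for $\gamma L_A>1$, the threshold $G$ in Theorem \ref{th:soft}(b) can never be lowered by more than $1$, and for discounts near one it cannot be lowered at all. For $\gamma=0.99$ and $A=2$ the exact threshold is $G\approx28.9$.

The ring need not be large. The experiment in \cite{barber} has $\gamma=0.99$ and up to eight actions. With these values and $\beta g=2L_8\approx3.33$, the proof requires only $\gamma L_8\cos(\pi/k)>1$, so eight states suffice.

\section{Conclusion}

Annealing is more than smoothed Q-learning needs in order to converge. Condition \eqref{eq:C} identifies the rules that can be kept on in every MDP, and for the softmax it reads $\gamma L_A\leq1$. At larger discounts a fixed softmax can fail to converge even when its fixed point is unique, but it is safe once $\beta g>G$. In the intermediate range where $\gamma L_A>1$ and $G=F(u_\gamma)$, we have located the best gap threshold only to within an additive $1$.

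\appendix

\section{Convergence}

\subsection{Limit Boxes}\label{sec:boxes}

We use two facts about running averages. By \eqref{eq:rm}, the total weight in $M_t[z](x)$ tends to one and the weight of each fixed term tends to zero. Hence
\begin{equation}\label{eq:avg}
\liminf z_t\leq\liminf M_t[z](x)\leq\limsup M_t[z](x)\leq\limsup z_t.
\end{equation}
Next, suppose that $\sum_t\alpha_t(x)z_t$ converges, and let $S_t=\sum_{j\geq t}\alpha_j(x)z_j$. Then $N_t=M_t[z](x)+S_t$ satisfies $N_{t+1}=(1-\alpha_t(x))N_t+\alpha_t(x)S_t$. Since $S_t\to0$, we get $N_t\to0$ and so $M_t[z](x)\to0$. By \eqref{eq:rm} and the martingale convergence theorem, this applies with probability one to any martingale difference sequence whose conditional variances have a finite, possibly random, bound.

Let $R_t$ be the table obtained from $Q_0$ by running \eqref{eq:update} with $V_t$ replaced by zero. The two facts give $R_t\to r$, so $C=\sup_t\nm{R_t}$ is finite with probability one. We have $Q_t-R_t=\gamma M_t[V]$ and $|V_t|\leq\nm{Q_t-R_t}+C$. As $\gamma(\kappa+1)=\kappa$, induction gives $\nm{Q_t-R_t}\leq\kappa C$. Thus $Q_t$ is bounded.

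The sequence $r_t+\gamma h(Q_t(s'_t,\cdot))-T_hQ_t(s_t,a_t)$ is a martingale difference, with conditional variance at most a constant times $1+\nm{Q_t}^2$. Its running averages therefore vanish. Unrolling \eqref{eq:update} gives, with probability one,
\begin{equation}\label{eq:decomp}
Q_t(x)=M_t[T_hQ(x)](x)+\gamma M_t[\eta](x)+o(1),
\end{equation}
where the first term is the running average of the sequence $T_hQ_t(x)$.

Call a compact box $I=\prod_x[\lo(x),\hi(x)]$ \emph{self-covering} if
\[
[\lo(x),\hi(x)]\subseteq\{T_hQ(x):Q\in I\}\qquad\text{for every }x.
\]
The right-hand side is a closed interval. Write $I(s)$ for the set of vectors $Q(s,\cdot)$ with $Q\in I$. The next lemma is a version of the shrinking-box argument of \cite{tsitsiklis} that needs no contraction factor.

\begin{lemma}\label{lem:box}
\begin{enumerate}
\item[(i)] With probability one, if the smoothing tracks $h$, then the box with $\lo=\liminf Q_t$ and $\hi=\limsup Q_t$ is self-covering.
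\item[(ii)] Every self-covering box has $\hi\leq Q_*$.
\item[(iii)] A self-covering box is a single point if the inequality in \eqref{eq:C} holds for all $s$ and all $y\neq z$ in $I(s)$.
\item[(iv)] If every self-covering box is a single point, then $T_h$ has a unique fixed point $Q_h$. With probability one, $Q_t\to Q_h$ if and only if the smoothing tracks $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The distance from $Q_t$ to this box $I$ tends to zero. By \eqref{eq:decomp}, \eqref{eq:avg} and continuity,
\[
\hi(x)\leq\limsup_tT_hQ_t(x)\leq\max_{Q\in I}T_hQ(x).
\]
In the same way $\lo(x)\geq\min_{Q\in I}T_hQ(x)$.

(ii) Let $b=\max\{0,\max_x(\hi-Q_*)(x)\}$. As $h\leq\max$, every $Q\in I$ has $T_hQ\leq Q_*+\gamma b$. Hence $b\leq\gamma b$, so $b=0$.

(iii) Suppose the longest side of $I$ is in coordinate $x$ and has length $\ell>0$. There are $Q,Q'\in I$ with
\[
\ell=T_hQ(x)-T_hQ'(x)=\sum_{s'}p(s'|x)\,\gamma\left[h(Q(s',\cdot))-h(Q'(s',\cdot))\right].
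\]
Since $\nm{Q-Q'}\leq\ell$, the right-hand side is less than $\ell$, a contradiction.

(iv) The continuous map $T_h$ sends the ball of radius $\nm r/(1-\gamma)$ into itself, so it has a fixed point by Brouwer's theorem. The smallest box containing two fixed points is self-covering, so the fixed point is unique. A single point is self-covering exactly when it is a fixed point. Therefore tracking implies $Q_t\to Q_h$, by (i). Conversely, if $Q_t\to Q_h$ then $T_hQ_t\to Q_h$, and \eqref{eq:avg} and \eqref{eq:decomp} give $M_t[\eta]\to0$.
\end{proof}

Theorem \ref{th:general}(a) follows from parts (ii), (iii) and (iv).

\subsection{The Slope of the Softmax}

Since $B_\beta(y)=B_1(\beta y)/\beta$, multiplying rewards and values by $\beta$ reduces every statement about the softmax to $\beta=1$. We assume this from now on and write $B=B_1$. Using $m'=-m(1-m)$,
\begin{equation}
\nu=m(1-m)u-m,\qquad\nu'=m(1-m)\left(2-(1-2m)u\right).
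\end{equation}
Here $1-2m=\tanh\frac12(u-\log(A-1))$. So $(1-2m)u$ is non-positive on $[0,\log(A-1)]$ and then increases strictly to infinity. It equals $2$ at $u=2L_A$. This shows that \eqref{eq:L} has one positive solution, with $L_A>1$ and $2L_A>\log(A-1)$.

It follows that $\nu$ increases on $[0,2L_A]$ and decreases strictly to zero on $[2L_A,\infty)$. It is negative for $u<0$. In particular $u_\gamma$ exists, and $d$ is strictly decreasing on $[2L_A,\infty)$. At $u=2L_A$ we have $1-2m=1/L_A$, which gives
\begin{equation}\label{eq:numax}
1+2\max_u\nu(u)=1+2\nu(2L_A)=\frac1{L_A}+\left(1-\frac1{L_A^2}\right)L_A=L_A.
\end{equation}
For $u\geq2L_A$, the inequality $(1-2m)u\geq2$ rearranges to $d(u)\leq2\nu(u)$. Hence
\begin{equation}\label{eq:one}
\kappa\,d(u_\gamma)\leq2\kappa\nu(u_\gamma)\leq1.
\end{equation}

\begin{lemma}\label{lem:grad}
Let $y$ have length at most $A$, let $q_a\propto e^{y_a}$ be its softmax distribution, and let $J=\{a:B(y)-y_a>1\}$. If $J$ is empty then $\nm{\nabla B(y)}_1=1$. Otherwise $\nm{\nabla B(y)}_1\leq1+2\nu(u)$, where $u$ is defined by $m(u)=q(J)$.
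\end{lemma}

\begin{proof}
The partial derivatives are $q_a(1+y_a-B(y))$. They sum to one and are negative exactly on $J$, which proves the first claim.

Now let $\mu=q(J)>0$. A maximising action is not in $J$, so $\mu<1$ and $|J|\leq A-1$. Let $\bar y_J$ and $H_J$ be the mean of $y$ and the entropy under $q$ conditioned on $J$, and likewise for $J^c$. The negative derivatives have total modulus
\[
\mu\left(B(y)-\bar y_J-1\right)=\mu(1-\mu)(\bar y_{J^c}-\bar y_J)-\mu.
\]
Since $y_a$ equals $\log q_a$ up to a constant,
\[
\bar y_{J^c}-\bar y_J=\log\frac{1-\mu}{\mu}+H_J-H_{J^c}\leq\log\frac{(A-1)(1-\mu)}{\mu}=u.
\]
The total modulus is therefore at most $\mu(1-\mu)u-\mu=\nu(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:soft}(a)]
By Lemma \ref{lem:grad} and \eqref{eq:numax}, $\nm{\nabla B}_1\leq L_A$ everywhere. For vectors of length $A$ we have $B(u,0,\dots,0)=u-d(u)$. By symmetry, and because the derivatives sum to one,
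\begin{equation}\label{eq:gradient}
\nabla B(u,0,\dots,0)=\left(1+\nu(u),\,-\frac{\nu(u)}{A-1},\,\dots,\,-\frac{\nu(u)}{A-1}\right).
\end{equation}
At $u=2L_A$ this has $\ell_1$ norm $L_A$. So the Lipschitz constant is $L_A$, and \eqref{eq:C} fails if $\gamma L_A>1$.

It remains to show that $|B(y)-B(z)|<L_A\nm{y-z}$ for $y\neq z$. If equality held, then $f(\tau)=B(z+\tau(y-z))$ would be affine on $[0,1]$ with slope $\pm L_A\nm{y-z}$. Being real analytic, $f$ would be affine on the whole line. This contradicts $|f(\tau)|\leq\nm z+|\tau|\,\nm{y-z}$, since $L_A>1$.
\end{proof}

\subsection{The Gap Condition}

\begin{proof}[Proof of Theorem \ref{th:soft}(b)]
We have $\beta=1$ and $g>G$. Let $I$ be any self-covering box. By Lemma \ref{lem:box}(ii), $\hi\leq Q_*$, so $b=\max_x(Q_*-\lo)(x)\geq0$. For $y\in I(s)$,
\begin{equation}\label{eq:slice}
V_*(s)-b\leq y_a\leq V_*(s)\ \text{ if $a$ is optimal},\qquad y_a\leq V_*(s)-g\ \text{ otherwise}.
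\end{equation}
We first show that $b$ is small, and then that $I$ is a point.

Let $c\geq0$ be the maximum of $d$ over $[\max(g-b,0),\infty)$, attained at $v$. For $y\in I(s)$ put $z_a=y_a-V_*(s)+b$. An optimal action has $z_a\geq0$, so $e^{z_a}(z_a+c)\geq c$. Any other action has $-z_a\geq g-b$. Since $d$ is negative at negative arguments, this gives $d(-z_a)\leq c$, which rearranges to
\[
e^{z_a}(z_a+c)\geq-\frac c{A-1}.
\]
There is at least one optimal action and there are at most $A-1$ others. Summing gives $B(z)\geq-c$, that is, $B(y)\geq V_*(s)-b-c$. As $I$ is self-covering, $b\leq\gamma(b+c)$, or
\begin{equation}\label{eq:b}
b\leq\kappa\,d(v).
\end{equation}
Consequently $G<g\leq v+b\leq F(v)$, and the definition of $G$ forces $v>u_\gamma$. Since $d$ is strictly decreasing beyond $2L_A$, \eqref{eq:b} and \eqref{eq:one} yield
\begin{equation}\label{eq:small}
b<\kappa\,d(u_\gamma)\leq1,\qquad g-b>F(u_\gamma)-\kappa\,d(u_\gamma)=u_\gamma.
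\end{equation}

Now apply Lemma \ref{lem:grad} at $y\in I(s)$. An optimal action has $B(y)-y_a\leq b<1$, so it is not in $J$. By \eqref{eq:slice},
\[
\frac{q(J)}{1-q(J)}\leq(A-1)e^{-(g-b)}.
\]
If $J$ is not empty, then $q(J)=m(u)$ with $u\geq g-b>u_\gamma$. In either case
\[
\nm{\nabla B(y)}_1<1+2\nu(u_\gamma)\leq1+1/\kappa=1/\gamma.
\]
The set $I(s)$ is convex, so integrating along segments gives the inequality in \eqref{eq:C} on $I(s)$. Parts (iii) and (iv) of Lemma \ref{lem:box} now give uniqueness and convergence.

Finally take $I=\{Q_h\}$. By \eqref{eq:slice} and \eqref{eq:small}, every optimal action has a larger value than every suboptimal action in the same state. Also $g>G\geq2L_A>2$, so $v\geq g-b>g-1>1$. As $ve^{-v}$ decreases for $v\geq1$, \eqref{eq:b} gives
\[
b\leq\kappa(A-1)ve^{-v}\leq\kappa(A-1)g\,e^{1-g}.
\]
Undoing the scaling by $\beta$ gives \eqref{eq:error}.
\end{proof}

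\section{Non-convergence}

\subsection{Several Fixed Points}

\begin{proof}[Proof of Theorem \ref{th:general}(b)]
Take $y\neq z$ violating \eqref{eq:C}, and put
\[
\theta_a=\frac{y_a-z_a}{\gamma(h(y)-h(z))}\in[-1,1],\qquad c=\frac\kappa2\left(h(y)+h(z)\right).
\]
In each of two states $\pm$, let action $a$ have mean reward $(y_a+z_a)/2$. It keeps the state with probability $(1+\theta_a)/2$ and switches it otherwise. For the table $Q(+,\cdot)=y+c\mathbf1$, $Q(-,\cdot)=z+c\mathbf1$,
\[
T_hQ(\pm,a)=\frac{y_a+z_a}2+\gamma\left(c+\frac{h(y)+h(z)}2\pm\theta_a\frac{h(y)-h(z)}2\right)=Q(\pm,a).
\]
Exchanging the two states gives a second fixed point.
\end{proof}

Each fixed point $Q$ is a possible limit of the algorithm. The reward $Q(x)-\gamma h(Q(s',\cdot))$ on a transition from $x$ to $s'$ has the required mean, and with it a run with $\eta_t=0$ that starts at $Q$ never moves.

\subsection{Rings}

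We use the following result of Pemantle \cite[Theorem 1]{pemantle}.

\begin{lemma}[Pemantle]\label{lem:pem}
Let $X_{t+1}=X_t+\alpha_tf(X_t)+\zeta_t$ in $\mathbb R^N$, where $f$ is twice continuously differentiable, $\alpha_t=(t+1)^{-w}$ with $w\in(\frac12,1]$, and $\zeta_t$ has mean zero given the past. Suppose $f(X^\circ)=0$ and the Jacobian of $f$ at $X^\circ$ has an eigenvalue with positive real part. Suppose there are $c_1,c_2>0$ such that, whenever $X_t$ is in a given neighbourhood of $X^\circ$,
\[
|\zeta_t|\leq c_1\alpha_t,\qquad\mathbb E\left[(\theta\cdot\zeta_t)^+\mid\text{past}\right]\geq c_2\alpha_t\quad\text{for every unit vector }\theta.
\]
Then $X_t\to X^\circ$ with probability zero.
\end{lemma}

A general ring is specified by a vector $y$, a vector $\sigma$ of signs, an integer $k$ and a number $\lambda\in(0,\gamma]$. Its states are the integers modulo $2k$. Action $a$ has reward $y_a\pm\epsilon$, with a fixed $\epsilon>0$ and an independent fair sign. It terminates with probability $1-\lambda/\gamma$. Otherwise it moves from $s$ to $s+1$ if $\sigma_a=1$, and to $s+1+k$ if $\sigma_a=-1$. Define the odd function
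\[
\phi(D)=\lambda\left[h(y+\sigma D/2)-h(y-\sigma D/2)\right].
\]

\begin{lemma}\label{lem:ring}
Let $h$ be a twice continuously differentiable rule. Suppose that
\begin{equation}\label{eq:unstable}
\lambda\,(\sigma\cdot\nabla h(y))\cos(\pi/k)>1,
\end{equation}
and that $D\equiv0$ is the only solution of
\begin{equation}\label{eq:cycle}
D(s)=\phi(D(s+1)),\qquad D(s+k)=-D(s).
\end{equation}
Then $T_h$ has a unique fixed point, and every uniform run converges with probability zero.
\end{lemma}

\begin{proof}
Given a fixed point $Q$, put $V(s)=h(Q(s,\cdot))$ and
\[
D(s)=\lambda\left(V(s)-V(s+k)\right),\qquad W(s)=\tfrac\lambda2\left(V(s)+V(s+k)\right).
\]
Then $Q(s,\cdot)=y+W(s+1)\mathbf1+\sigma D(s+1)/2$. Applying $h$ at $s$ and at $s+k$ and subtracting gives \eqref{eq:cycle}, so $D\equiv0$. Hence $V(s)=h(y)+\lambda V(s+1)$, whose only solution is constant. The unique fixed point is therefore $Q^\circ(s,\cdot)=y+\frac\lambda{1-\lambda}h(y)\mathbf1$, and the gradient of $h$ there is $\nabla h(y)$.

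Let $\omega=e^{i\pi/k}$ and $v(s,a)=\sigma_a\omega^{s+1}$. Since $\omega^k=-1$, we have $v(s,a)=\omega^{s'}$, where $s'$ is the non-terminal successor of $(s,a)$. The Jacobian of $T_h$ at $Q^\circ$ maps $v$ to the table with entries
\[
\lambda\,\nabla h(y)\cdot v(s',\cdot)=\lambda\,(\sigma\cdot\nabla h(y))\,\omega\,v(s,a).
\]
By \eqref{eq:unstable}, this eigenvalue has real part greater than one.

If there are $N$ pairs, a uniform run has the form in Lemma \ref{lem:pem} with $f(Q)=(T_hQ-Q)/N$. The Jacobian of $f$ at $Q^\circ$ thus has an eigenvalue with positive real part. Rewards are bounded, which gives the upper bound on $\zeta_t$. For a unit vector $\theta$, choose $x$ with $|\theta(x)|\geq N^{-1/2}$. With probability $1/N$ this pair is updated, and the fair sign in its reward then shifts $\theta\cdot\zeta_t$ by $\pm\alpha_t\epsilon\,\theta(x)$. So the conditional mean of $|\theta\cdot\zeta_t|$ is at least $\alpha_t\epsilon N^{-3/2}$. As $\theta\cdot\zeta_t$ has conditional mean zero, its positive part has conditional mean at least half of this.

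Hence $Q_t\to Q^\circ$ with probability zero. By Lemma \ref{lem:box}(i), with probability one any limit of $Q_t$ is a fixed point, so no other limit is possible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}(c)]
Choose an even $k$ so large that $\Lambda=1+10/k^2$ satisfies
\[
\Lambda\leq\gamma L,\qquad\Lambda\cos(\pi/k)>1,\qquad\Lambda^k\leq4/3.
\]
Put $\lambda=\Lambda/L$. Since $L=\sup_y\nm{\nabla h(y)}_1$, we can choose $y$, and let $\sigma$ be the signs of $\nabla h(y)$, so that \eqref{eq:unstable} holds. The function $\phi$ is then $\Lambda$-Lipschitz.

Suppose \eqref{eq:cycle} has a solution with $D_*=\max_s|D(s)|>0$. The sequence $|D(s)|$ has period $k$ and satisfies $|D(s)|\leq\Lambda|D(s+1)|$. So all of its terms lie in $[3D_*/4,D_*]$. The numbers $\phi(|D(s+1)|)=\pm D(s)$ therefore have modulus at least $3D_*/4$, and any two differ by at most $\Lambda D_*/4\leq D_*/3$. They must all have the same sign.

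Since $\phi$ is odd, the sign of $D(s)$ is then either constant or alternating in $s$. As $k$ is even, $D(s+k)$ and $D(s)$ have the same sign, contradicting \eqref{eq:cycle}. Lemma \ref{lem:ring} now applies.
\end{proof}

\subsection{Sharpness for the Softmax}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Again let $\beta=1$. The inequality $2\kappa\nu(u)>1$ is equivalent to $\gamma(1+2\nu(u))>1$. By \eqref{eq:numax} it holds at $u=2L_A$. Therefore $u_\gamma>2L_A$, and it holds throughout $[2L_A,u_\gamma)$.

(a) The ring of Section 3 has $y=(g,0,\dots,0)$, $\sigma=(1,-1,\dots,-1)$ and $\lambda=\gamma$. By \eqref{eq:gradient}, $\sigma\cdot\nabla B(y)=1+2\nu(g)$, so \eqref{eq:unstable} holds for all large $k$. Further,
\begin{align*}
\phi(D)/\gamma&=D-d(g+D)+d(g-D)\\
&=D\left[1-m(g+D)-m(g-D)\right]+g\left[m(g-D)-m(g+D)\right].
\end{align*}
The function $m$ is strictly decreasing, and $m(\ell+D)+m(\ell-D)=1$ for $\ell=\log(A-1)<g$. For $D>0$ both brackets are therefore positive, so $\phi$ preserves signs. A solution of \eqref{eq:cycle} then has constant sign while satisfying $D(s+k)=-D(s)$, so it is zero. Lemma \ref{lem:ring} applies.

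(b) In the loop, a fixed point gives the terminating actions the value $-g$. If the first action has value $u-g$, the remaining equation is $u-g=\gamma(u-g-d(u))$, that is, $F(u)=g$. Suppose $g=G>F(u_\gamma)$. There is a solution in $[0,u_\gamma)$ by the definition of $G$, and another in $(u_\gamma,\infty)$ because $F(u)\to\infty$. If instead $G=F(u_\gamma)$, then $G\leq u_\gamma+1$ by \eqref{eq:one}.

(c) For $u\geq0$ we have $\nu(u)\leq(A-1)ue^{-u}$, so $u_\gamma=O(\log\kappa)$ as $\gamma\to1$. By \eqref{eq:one}, $F(u_\gamma)=O(\log\kappa)$ as well. The positive maximum of $d$ is attained in $[0,2L_A]$, so
\[
\kappa\max_ud(u)\leq G\leq\kappa\max_ud(u)+u_\gamma.
\]
Both claims follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{watkins} C.~J.~C.~H. Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 8:279--292, 1992.

\bibitem{tsitsiklis} J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202, 1994.

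\bibitem{hasselt} H.~van Hasselt. Double Q-learning. In \emph{Advances in Neural Information Processing Systems}, volume 23, 2010.

\bibitem{barber} D.~Barber. Smoothed Q-learning. arXiv:2303.08631, 2023.

\bibitem{singh} S.~Singh, T.~Jaakkola, M.~L. Littman, and C.~Szepesv\'ari. Convergence results for single-step on-policy reinforcement-learning algorithms. \emph{Machine Learning}, 38:287--308, 2000.

\bibitem{seijen} H.~van Seijen, H.~van Hasselt, S.~Whiteson, and M.~Wiering. A theoretical and empirical analysis of Expected Sarsa. In \emph{IEEE Symposium on Adaptive Dynamic Programming and Reinforcement Learning}, 2009.

\bibitem{pan} L.~Pan, Q.~Cai, Q.~Meng, W.~Chen, L.~Huang, and T.-Y. Liu. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926, 2019.

\bibitem{ls} M.~L. Littman and C.~Szepesv\'ari. A generalized reinforcement-learning model: convergence and applications. In \emph{International Conference on Machine Learning}, 1996.

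\bibitem{littman} M.~L. Littman. \emph{Algorithms for Sequential Decision Making}. PhD thesis, Brown University, 1996.

\bibitem{asadi} K.~Asadi and M.~L. Littman. An alternative softmax operator for reinforcement learning. In \emph{International Conference on Machine Learning}, 2017.

\bibitem{melo} F.~S. Melo, S.~P. Meyn, and M.~I. Ribeiro. An analysis of reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}, 2008.

\bibitem{song} Z.~Song, R.~E. Parr, and L.~Carin. Revisiting the softmax Bellman operator: new benefits and new perspective. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{jeong} N.~Jeong and D.~Lee. Unified finite-time error analysis of soft Q-learning. \emph{Neurocomputing}, 2025.

\bibitem{lee} D.~Lee and H.~Na. A smooth polynomial Lyapunov certificate for convergence of Q-learning and its smooth variants. arXiv:2404.14442.

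\bibitem{elfwing} S.~Elfwing, E.~Uchibe, and K.~Doya. Sigmoid-weighted linear units for neural network function approximation in reinforcement learning. \emph{Neural Networks}, 107:3--11, 2018.

\bibitem{hastings} S.~Hastings, J.~Tyson, and D.~Webster. Existence of periodic solutions for negative feedback cellular control systems. \emph{Journal of Differential Equations}, 25:39--64, 1977.

\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18:698--712, 1990.

\end{thebibliography}

\end{document}
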